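# How far tumbling protects the semi-circle in the active Dyson Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active Dyson Brownian motion describes $N$ trapped run-and-tumble particles with logarithmic repulsion, speed $v$ and tumbling rate $\gamma$. From a harmonic approximation at $\gamma\to0$, Touzo, Le Doussal and Schehr argued that its density is a semi-circle for $v^2\ll N$. We determine how much this range grows when $\gamma\to\infty$ with $N$, in the absence of thermal noise. The semi-circle law holds if and only if $v^2\ll N\sqrt\gamma+\gamma$, which is far less than the harmonic approximation suggests. For $1\ll\gamma\ll N^2$ the obstruction is a pressure proportional to the cube root of the density. In that regime we obtain the limiting density at the threshold, and we show that far above it the rescaled density converges to $\frac12(1+x^2)^{-3/2}$. We also bound the mean square displacement from below at finite $N$, in an explicit range of parameters. For $v^2=N$ and $1\le\gamma\le N^{3/2}$ the bound is of order $\gamma^{-2/3}$, while the harmonic value is $O(\gamma^{-1}\log(1+\gamma))$.

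## I. Introduction

Self-propelled particles that cannot pass each other jam into clusters. Their steady state is not a Gibbs measure, and even its mean density is hard to find. The usual hydrodynamic equations apply when particles can cross, but fail in single file [2,5]. For singular long-range forces, most analytical results come from linearizing around the ground state [1,3,4].

Touzo, Le Doussal and Schehr [1] carried out this linearization for the active Dyson Brownian motion (DBM) in the limit of rare tumbles. From the size of the displacements they estimated how much activity is needed to destroy the Wigner semi-circle. Their simulations indicate that tumbling reduces the displacements, and they left its effect as an open question. The purpose of this paper is to find exactly how much fast tumbling improves their estimate.

The model was introduced in [2], where it is called model II. With unit trap stiffness and no thermal noise, the positions $x_1<\dots<x_N$ obey

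$$
\dot x_i=-x_i+gF_i(x)+v\sigma_i(t),\qquad F_i(x)=\frac2N\sum_{j\ne i}\frac1{x_i-x_j}.\tag{1}
$$

Here $g,v>0$, and the $\sigma_i=\pm1$ are independent stationary processes that flip at rate $\gamma>0$. We write $\langle\cdot\rangle$ for steady-state averages and $\langle\cdot\,\cdot\rangle_c$ for covariances.

Dividing lengths by $L$ changes $(g,v)$ into $(g/L^2,v/L)$, so the results are stated for $g=1$. The ground state is then $a_i=\sqrt{2/N}\,y_i$, where the $y_i$ are the zeros of the $N$-th Hermite polynomial. Its density tends to $\rho_{\rm sc}(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$. Both $v$ and $\gamma$ may depend on $N$.

## II. Main results

Let $\mu_N=\frac1N\sum_i\delta_{x_i}$, with quantile function $X_N(m)=x_{\lceil Nm\rceil}$. If a density $\rho$ has quantile function $Y$, we write $\mu_N\Rightarrow\rho$ when

$$
\int_0^1\langle|X_N(m)-Y(m)|\rangle\,dm\to0 .
$$

This is convergence in mean for the Wasserstein distance $W_1$. We also set $H\rho(x)={\rm PV}\!\int\frac{\rho(y)}{x-y}\,dy$.

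### A. The range of the semi-circle

**Theorem 1.** *Let $N\to\infty$ and $\gamma\to\infty$, at any relative speed, and put*

$$
\Theta=\frac{v^2}{N\sqrt\gamma+\gamma}.
$$

*If $\Theta\to0$, then $\mu_N\Rightarrow\rho_{\rm sc}$. Conversely, if $\mu_N$ converges to $\rho_{\rm sc}$ weakly in probability, then $\Theta\to0$.*

### B. The density at and beyond the threshold

The next result involves a universal constant $c_*\in[1/15,\infty)$, defined in Proposition 1.

**Theorem 2.** *Let $N\to\infty$. In (a) and (b), assume $\gamma\to\infty$ and $\gamma/N^2\to0$, and put $\kappa_N=c_*\big(v^2/(N\sqrt\gamma)\big)^{2/3}$.*

*(a) If $\kappa_N\to\kappa\in(0,\infty)$, then $\mu_N\Rightarrow\rho_\kappa$. Here $\rho_\kappa$ is the unique positive $C^1$ probability density that vanishes at infinity, has a finite first moment, and solves*

$$
\kappa\,(\rho^{1/3})'=\rho\,(2H\rho-x).\tag{2}
$$

*Its tails are $\rho_\kappa(x)\sim\kappa^{3/2}|x|^{-3}$.*

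*(b) If $\kappa_N\to\infty$, then after dividing positions by $\sqrt2\,\kappa_N^{3/4}$,*

$$
\mu_N\Rightarrow\frac1{2(1+x^2)^{3/2}}.\tag{3}
$$

*(c) Assume instead $\gamma/N^2\to\infty$. Put $D=v^2/(2\gamma)$ and suppose $1/D\to c\in[0,\infty)$. After dividing positions by $\sqrt D$,*

$$
\mu_N\Rightarrow\frac1{\sqrt{2\pi}\,\Gamma(1+c)\,|\mathcal D_{-c}(ix)|^{2}},\tag{4}
$$

*where $\mathcal D$ is the parabolic cylinder function.*

The density (4) is that of the passive DBM at high temperature [7].

### C. A lower bound at finite $N$

Let $\Delta^2=\frac1N\sum_i\langle(x_i-a_i)^2\rangle$ be the mean square displacement from the ground state.

**Theorem 3.** *There is a universal $c_0>0$ with the following property. If $N\ge2$, $\max(1,N/v^2)\le\gamma\le Nv$ and $v^2\le N\sqrt\gamma$, then*

$$
\Delta^2\ge c_0\left(\frac{v^2}{N\sqrt\gamma}\right)^{4/3}.
$$

### D. Discussion

**Origin of the exponents.** The following picture is not used in the proofs. A jammed cluster of $n$ particles travels a distance $v/(\gamma\sqrt n)$ before its signs are renewed. Equating this to the cluster spacing $n/(N\rho)$ gives $n\sim(N\rho v/\gamma)^{2/3}$. Such clusters exert a pressure $v\sqrt n\propto\rho^{1/3}$. This matches the total trapping force, of order $N$, when $v^2\sim N\sqrt\gamma$. At that point $n\sim N/\sqrt\gamma$, so the clusters shrink to single particles only at $\gamma\sim N^2$.

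**Comparison with the harmonic approximation.** The linear theory of [1] was extended to all $\gamma$ in [3]. The Hessian has eigenvalues $1,\dots,N$, which gives

$$
\Delta^2_{\rm harm}=\frac{v^2}N\sum_{k=1}^N\frac1{k(k+2\gamma)}\sim\frac{v^2\log\min(\gamma,N)}{2N\gamma}\qquad(\gamma,N\to\infty).
$$

The criterion of [1] is that displacements be small compared with the support. It would preserve the semi-circle up to $v^2\sim N\gamma/\log\min(\gamma,N)$. Theorem 1 shows that the true threshold is of smaller order whenever $\gamma\to\infty$.

Theorem 3 shows that $\Delta^2/\Delta^2_{\rm harm}$ can diverge while the semi-circle still holds, for example when $v^2=N$ and $1\ll\gamma\le N^{3/2}$. Note that $\Delta^2$ includes the mean swelling of the gas. The hypotheses force $v\ge1$, so there is no conflict with the weak-noise results.

**Comparison with other work.** Simulations in [2], at fixed $\gamma$ and $g\to0^+$, suggested an $|x|^{-3}$ tail. Equation (3) establishes this tail, and the whole profile, for $1\ll\gamma\ll N^2$. A passive DBM was expected in [2] in the diffusive limit. Theorem 2(c) confirms this for the density when $\gamma\gg N^2$.

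For single-file active Brownian particles on a ring, Schiltz-Rouse, Row and Mallory [6] related the pressure to the mean square velocity, as in (11) below. By a scaling argument they also proposed an equation of state, whose dense limit for point particles has exponent $1/3$. Here we prove a cube-root law for run-and-tumble particles, and show that it governs the trapped log-gas.

**Method.** We couple (1) to hard-core particles held in a row of boxes and driven by the same noise. This adapts the perturbed test functions of homogenization [11] and Minty's monotonicity argument [12]. The main ingredient is a sum rule, Lemma 2, which controls the correlations between the two systems without any knowledge of their steady states.

## III. Derivation of the results for finite $N$

### A. The steady state

Write (1) as $\dot x=-\nabla U+v\sigma$, where $U=\frac12|x|^2-\frac{2g}N\sum_{i<j}\log(x_j-x_i)$. The Hessian of $U$ is at least the identity, so

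$$
\dot U\le-\tfrac12|\nabla U|^2+\tfrac12Nv^2\le-(U-\min U)+\tfrac12Nv^2 .
$$

Trajectories therefore stay bounded and away from collisions. Two solutions with the same noise approach each other at least as fast as $e^{-t}$. Starting at time $-T$ and letting $T\to\infty$ gives the unique stationary solution, as a function of the past noise.

For any bounded, Lipschitz, stationary functional $f(t)$ of the past noise,

$$
\langle\dot f\rangle=0,\qquad\langle\sigma_i\dot f\rangle=2\gamma\langle\sigma_if\rangle.\tag{5}
$$

The second identity holds because $\sigma_i(t)+2\gamma\int_0^t\sigma_i$ is a martingale. We also use the bound $\langle|\sigma_1+\dots+\sigma_n|\rangle\ge\sqrt{n/3}$, which follows from the second and fourth moments by Hölder's inequality.

### B. Proof of Theorem 3

Put $W=\frac vN\langle\sigma\cdot x\rangle$. For $i<j$ put

$$
u_{ij}=\frac{a_j-a_i}{x_j-x_i},\qquad e_{ij}=\frac{(u_{ij}-1)^2}{u_{ij}}.
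$$

We have $F(a)=a$ and $x\cdot F(x)=N-1=|a|^2$. Applying (5) to $|x|^2$, $|x-a|^2$, $U$ and the $x_i$ gives

$$
NW=\langle|x|^2\rangle-|a|^2=N\Delta^2+\frac2N\sum_{i<j}\langle e_{ij}\rangle=\frac{\langle|\dot x|^2\rangle}{2\gamma}.\tag{6}
$$

Sturm comparison for the Hermite equation $f''+(2N+1-y^2)f=0$ shows that consecutive zeros are at least $\pi/\sqrt{2N+1}$ apart. Hence $a_j-a_i\ge2(j-i)/N$. Since $|u_{ij}-1|\le e_{ij}+\sqrt{e_{ij}}$,

$$
\left|\frac1{x_j-x_i}-\frac1{a_j-a_i}\right|\le\frac{N}{2(j-i)}\big(e_{ij}+\sqrt{e_{ij}}\big).
$$

Let $R=Nv/\gamma$ and $n=\lceil R^{2/3}/2\rceil$. The hypotheses give $1\le R^{2/3}\le N$, so there are at least $N/2$ windows of $n$ consecutive labels. Sum the equation

$$
v\sigma_i=\dot x_i+(x_i-a_i)-\big(F_i(x)-F_i(a)\big)
$$

over one window, take absolute values, and sum over all windows. Forces inside a window cancel, and at most $2\min(n,j-i)$ windows contain exactly one of $i,j$. Therefore

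$$
\frac{Nv}2\sqrt{\frac n3}\le n\sum_i\langle|\dot x_i|+|x_i-a_i|\rangle+2\sum_{i<j}\min\Big(1,\frac n{j-i}\Big)\langle e_{ij}+\sqrt{e_{ij}}\rangle .
$$

The squares of the weights in the last sum add up to at most $2nN$. By (6) and Cauchy–Schwarz,

$$
\frac{v\sqrt n}{2\sqrt3}\le n(1+\sqrt{2\gamma})\sqrt W+NW+2\sqrt{nNW}.
$$

Thus $W$ is at least a universal constant times

$$
\min\left(\frac{v^2}{n\gamma},\ \frac{v\sqrt n}N,\ \frac{v^2}N\right).
$$

The first two entries are of order $\alpha=(v^2/(N\sqrt\gamma))^{2/3}\le1$. The third is at least $\alpha$, because $\gamma\ge N/v^2$. The first equality in (6) gives $W\le\Delta^2+2\Delta$, so $\Delta$ is at least a universal constant times $\alpha$. ∎

### C. The hard-core gas in a box

Place $M$ point particles in $K=\{0\le z_1\le\dots\le z_M\le\ell\}$, and set $z_0=0$, $z_{M+1}=\ell$. The *box gas* is defined by

$$
\dot z_i=v\sigma_i-\nu_i,\qquad\nu_i=p_i-p_{i-1},\qquad p_k\ge0,\quad p_k(z_{k+1}-z_k)=0\quad(0\le k\le M).\tag{7}
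$$

The $p_k$ are contact forces. Equivalently, $\nu$ lies in the normal cone of $K$, meaning that $\nu\cdot(z-\tilde z)\ge0$ for all $\tilde z\in K$.

Such an equation has a unique Lipschitz solution for any bounded forcing. The distance between two solutions grows at most by the time integral of the distance between their forcings [8]. If all signs are $+1$ for a time $\ell/v$, every particle reaches the right wall. So there is again a unique stationary solution, obtained by starting in the remote past.

By (5), all the $p_k$ have the same mean. We call it the *pressure* $\Pi=\Pi(M,\ell)$.

**Wall forces.** Let $k_0+1,\dots,M$ be the particles touching the right wall. At almost every time they are at rest, so $p_M-p_k=v\sum_{i>k}\sigma_i$ for $k\ge k_0$. Since $p_k\ge0$ and $p_{k_0}=0$,

$$
p_M=v\max\Big\{\sum_{i>k}\sigma_i:\ 0\le k\le M,\ z_i\ge\ell\text{ for all }i>k\Big\}.\tag{8}
$$

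Thus $p_M$ is a nondecreasing function of $(\sigma,z)$. Likewise $p_0$ is nonincreasing.

**Order preservation.** Raising the forcing or the initial positions raises all later positions, in both (1) and (7). To see this, differentiate the squared positive part of the difference of two solutions. For (1), grouping terms in pairs gives

$$
(x-x')_+\cdot\big(F(x)-F(x')\big)\le0 .
$$

For (7), $K$ is stable under coordinatewise minima and maxima, so $\nu\cdot(z-z')_+\ge0\ge\nu'\cdot(z-z')_+$.

**Lemma 1.** *The pressure is nondecreasing in $M$ at fixed $\ell$. With $r=Mv/(\gamma\ell)$,*

$$
\frac r{2(1+r)}\le\frac\Pi v\le\min\Big(\frac r2,\,2\sqrt M\Big),\tag{9}
$$

$$
\frac\Pi v\ge\frac1{15}\min\big(r,\,r^{1/3},\,\sqrt M\big).\tag{10}
$$

*Proof.* Particles $2,\dots,M$ form a box gas with an extra force $p_1\ge0$ on the first of them. Order preservation and (8) then give monotonicity in $M$.

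Choose units with $v=\gamma=1$. Doob's inequality and (8) give $\Pi\le2\sqrt M$. We have $\nu\cdot z=p_M\ell$, and $\nu\cdot\dot z=0$ almost everywhere. So (5) gives

$$
2\Pi\ell=2\langle\sigma\cdot z\rangle=\langle\sigma\cdot\dot z\rangle=\langle|\dot z|^2\rangle.\tag{11}
$$

This quantity is at most $M$ by Cauchy–Schwarz, and at least $M(1-2\Pi)$ by (7). That proves (9), and also (10) for $r\le1$.

If $r>1$, then $\Pi\ge1/4$, so $n=\lceil48\Pi^2\rceil\le64\Pi^2$. If $n>M$, then $\Pi>\sqrt M/8$. Otherwise, for any window $I$ of $n$ labels the contact forces telescope, and

$$
\Big\langle\Big|\sum_{i\in I}\dot z_i\Big|\Big\rangle\ge\sqrt{n/3}-2\Pi\ge\tfrac12\sqrt{n/3}.
$$

Hence $\sum_{i\in I}\langle\dot z_i^2\rangle\ge1/12$. There are at least $M/(2n)$ disjoint windows, so (11) gives $2\Pi\ell\ge M/(24n)$. Therefore $\Pi^3\ge r/3072$, which implies (10). ∎

### D. A sum rule for the wall forces

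In this subsection $x$ is either the stationary active DBM or a stationary box gas of $N$ particles in $[0,L]$. In the second case set $x_j=0$ for $j\le0$ and $x_j=L$ for $j>N$.

Take a block of labels $I=\{i_0+1,\dots,i_0+M\}\subset\{1,\dots,N\}$. Let $(z_i)_{i\in I}$ be the stationary box gas in $[y,y']$ driven by the same signs $\sigma_i$, $i\in I$. Its reactions are $\nu_i$, its wall forces are $p_0,p_M$, and its pressure is $\Pi$.

**Lemma 2.** *For each $j$ we have $\langle p_Mx_j\rangle_c\ge0\ge\langle p_0x_j\rangle_c$, and*

$$
\sum_{j=1}^N\langle(p_M-p_0)\,x_j\rangle_c\le\frac{v^2M}\gamma.\tag{12}
$$

*Moreover, let $\psi$ be nondecreasing and 1-Lipschitz, and let $q\ge1$ be an integer for which the positions below are defined. Then*

$$
\sum_{i\in I}\langle\nu_i\,\psi(x_i-z_i)\rangle\le\Pi\,\big\langle\psi(x_{i_0+M+q}-y')-\psi(x_{i_0-q}-y)\big\rangle+\frac{v^2M}{\gamma q}.\tag{13}
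$$

*Proof.* A random vector is *associated* if any two nondecreasing functions of it have nonnegative covariance. Independent variables are associated, and the property is preserved by nondecreasing maps and by limits in law [9].

On a finite time grid, each $\sigma_i$ can be generated as a nondecreasing function of independent uniform variables. Indeed, the probability of $+1$ at the next grid time increases with the current sign. Start both systems at time $-T$ and drive them by the sampled noise. By order preservation, $(\sigma,x,z)$ at time $0$ is associated. Refining the grid and letting $T\to\infty$ proves the same in the steady state. Together with (8), this gives the signs of the covariances.

Put

$$
X=\sum_{j=1}^Nx_j,\qquad Z=\sum_{i\in I}z_i,\qquad\Sigma=\sum_{j=1}^N\sigma_j,\qquad\Sigma_I=\sum_{i\in I}\sigma_i .
$$

Then $\dot Z=v\Sigma_I-G_I$ with $G_I=p_M-p_0$. Similarly $\dot X=v\Sigma-G$, where $G=X$ for the active DBM and $G$ is the difference of the wall forces for a box gas. Both $G$ and $G_I$ have mean zero and are nondecreasing in $(\sigma,x,z)$. By (5),

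$$
2\gamma\langle\Sigma_IX\rangle=vM-\langle\Sigma_IG\rangle\le vM,\qquad2\gamma\langle\Sigma Z\rangle=vM-\langle\Sigma G_I\rangle\le vM .
$$

Stationarity of $XZ$ now gives

$$
\langle G_IX\rangle=v\langle\Sigma_IX\rangle+v\langle\Sigma Z\rangle-\langle GZ\rangle\le v^2M/\gamma,
$$

which is (12).

For (13), sum by parts. An internal contact force acts only when $z_i=z_{i+1}$, and then $\psi(x_{i+1}-z_{i+1})\ge\psi(x_i-z_i)$. So, pathwise,

$$
\sum_{i\in I}\nu_i\,\psi(x_i-z_i)\le p_M\,\psi(x_{i_0+M}-y')-p_0\,\psi(x_{i_0+1}-y).\tag{14}
$$

Replace the first $\psi$ on the right by its average over the $q$ labels following $I$, and the second by its average over the $q$ labels preceding $I$. This can only increase the right side.

Since $s-\psi(s-y')$ is nondecreasing in $s$, association gives

$$
\langle p_M\,\psi(x_j-y')\rangle_c\le\langle p_Mx_j\rangle_c,
$$

and similarly for $-p_0$. This domination argument is Newman's [10]. By (12), the covariances contribute at most $v^2M/(\gamma q)$ in total. The products of the means are bounded by the first term of (13), because the $x_j$ are ordered. ∎

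## IV. Large $N$ limit in a box: the cube-root law

**Proposition 1.** *There is a constant $c_*\in[1/15,\infty)$ such that, with $r=Nv/(\gamma L)$,*

$$
\frac{\Pi(N,L)}{v\,r^{1/3}}\to c_*\qquad\text{whenever } r\to\infty\text{ and }N/r^{2/3}\to\infty .
$$

We prove this in three steps, in units with $v=\gamma=1$.

**Cutting a large box into small ones.** For integers $M,q\ge1$, any $\ell>0$, and $k=N/M$, we claim that

$$
\Pi(N,L)\,\big[L-(k+2)\ell\big]\le\Pi(M,\ell)\Big[\Big(1+\frac{2q}M\Big)L-(k-2)\ell\Big]+\frac Nq.\tag{15}
$$

Let $x$ be the box gas with parameters $(N,L)$. Cut its labels at the points of $s+M\mathbb Z$, where $0\le s<M$ is an integer. This gives at most $k+2$ blocks, of which at least $k-2$ have size $M$. Put the blocks in consecutive boxes of length $\ell$ starting at $0$. Call the resulting stationary process $z$; it is driven by the same noise as $x$.

Stationarity of $|x-z|^2$ gives

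$$
\langle\nu^x\cdot(x-z)\rangle=\langle\nu^z\cdot(x-z)\rangle .
$$

Since $z$ is ordered and lies in $[0,(k+2)\ell]$, summation by parts bounds the left side from below by the left side of (15).

On the right side apply (13) to each block, with $\psi$ the identity. Every block has pressure at most $\Pi(M,\ell)$, by Lemma 1. With $\xi_i=\langle x_i\rangle$, we obtain the upper bound

$$
\Pi(M,\ell)\Big[\sum_{j\in\mathbb Z}\big(\xi_{s+(j+1)M+q}-\xi_{s+jM-q}\big)-(k-2)\ell\Big]+\frac Nq .
$$

The average of the sum over $s$ is $\frac1M\sum_{i\in\mathbb Z}(\xi_{i+M+2q}-\xi_i)=(1+2q/M)L$. This proves (15).

**Continuum limit of a small box.** For $d>0$ put

$$
\pi_M(d)=M^{-1/2}\,\Pi(M,d/\sqrt M)\in[0,2].
$$

We show that $\pi_M(d)$ converges as $M\to\infty$, for all but countably many $d$.

Let $Z(t,m)=\sqrt M\,z_{\lceil Mm\rceil}(t)\in[0,d]$. Let $B_M(t,m)$ and $Q(t,m)$ interpolate linearly the values $M^{-1/2}\sum_{i\le k}\sigma_i(t)$ and $M^{-1/2}p_k(t)$ at $m=k/M$. Then

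$$
\partial_tZ=\partial_m(B_M-Q),\qquad\int_0^1Z\,\partial_mQ\,dm=d\,Q(t,1).
$$

Since $Q\ge0$, any nondecreasing $\tilde Z$ with values in $[0,\tilde d]$ satisfies $\int_0^1\tilde Z\,\partial_mQ\,dm\le\tilde d\,Q(t,1)$.

Take a second system with parameters $M'$ and $d'>d$, marked by primes. These relations, and integration by parts against the monotone functions $Z$ and $Z'$, give

$$
\tfrac12\partial_t\|Z-Z'\|_{L^2}^2\le4d'\,\|B_M-B_{M'}\|_\infty+(d'-d)\big(Q(t,1)-Q'(t,1)\big).
$$

So, for any coupling of the two noises,

$$
(d'-d)\big(\pi_{M'}(d')-\pi_M(d)\big)\le\frac{d'^2}{2T}+\frac{4d'}T\int_0^T\langle\|B_M-B_{M'}\|_\infty\rangle\,dt.\tag{16}
$$

Appendix A provides couplings for which the integral tends to $0$ as $M,M'\to\infty$ at fixed $T$. Letting then $T\to\infty$ gives

$$
\limsup_M\pi_M(d')\le\liminf_M\pi_M(d)\qquad(d<d').
$$

The open intervals $(\liminf\pi_M(d),\limsup\pi_M(d))$ are therefore disjoint, and only countably many are nonempty. For all other $d$, put $\varphi(d)=d^{1/3}\lim_M\pi_M(d)$.

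**Matching the two scales.** Take any sequence $(N,L)$ as in the proposition. Let $\beta\in[0,\infty]$ be a limit point of $\Pi(N,L)/r^{1/3}$. Fix $d$ where $\varphi$ is defined, and fix $\eta,\theta$ with $0<2\theta<|\eta|<1/2$. In (15) choose

$$
M\sim\Big(\frac{rd}{1-\eta}\Big)^{2/3},\qquad\ell=\frac d{\sqrt M},\qquad q=\lceil\theta M\rceil .
$$

Then $M\to\infty$, $k\to\infty$ and $k\ell/L\to1-\eta$. Dividing (15) by $Lr^{1/3}$ gives

$$
\eta\beta\le\frac{\eta+2\theta}{(1-\eta)^{1/3}}\,\varphi(d)+\frac2{\theta d^{2/3}}.
$$

Taking $\eta>0$ shows that $\beta$ is finite. Now let $d\to\infty$, then $\theta\to0$, then $\eta\to0$. Positive $\eta$ gives $\beta\le\liminf_{d\to\infty}\varphi(d)$, and negative $\eta$ gives $\beta\ge\limsup_{d\to\infty}\varphi(d)$. Hence $\varphi$ has a finite limit $c_*$, and every limit point $\beta$ equals $c_*$. Finally, (10) gives $c_*\ge1/15$. ∎

## V. Large $N$ limit in the trap

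To allow for rescaling, we now let the coupling in (1) be $g_N>0$, with $g_N\to g\in[0,\infty)$. In subsections A and B we assume that $\gamma\to\infty$ and that $\Theta$ is bounded. In particular $v^2/(N\gamma)\to0$.

### A. Pressure of a macroscopic block

Put $R=Nv/\gamma$ and

$$
A_N=\frac vN\min(R,R^{1/3})=\min\left(\frac{v^2}\gamma,\Big(\frac{v^2}{N\sqrt\gamma}\Big)^{2/3}\right).
$$

The sequence $A_N$ is bounded, is at least $\min(\Theta,\Theta^{2/3})$, and tends to $0$ if $\Theta$ does. Also $N/R^{2/3}=(N\gamma^2/v^2)^{1/3}\to\infty$.

Pass to a subsequence along which $A_N\to A$ and $R$ converges in $[0,\infty]$. Consider a *macroscopic block*: $M\sim hN$ particles in a box of fixed length $\ell$, with density $u=h/\ell>0$. Then

$$
\frac A{15}\min(u,u^{1/3})\le\liminf\frac\Pi N\le\limsup\frac\Pi N\le CA\max(u,u^{1/3}),\tag{17}
$$

with $C$ independent of $h$ and $\ell$. The lower bound is (10). The upper bound follows from (9) if $R$ is bounded, and from Proposition 1 if $R\to\infty$.

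### B. Comparison with a test profile

Call a probability density $\rho$ *admissible* if it is continuous, vanishes at infinity, has a finite first moment, and $\{\rho>0\}$ is an interval. Its quantile function $Y$ is then integrable, and $Y'=1/\rho(Y)$ on $(0,1)$.

Let $\psi(s)=\max(-1,\min(s,1))$, and define

$$
w_N(m)=\langle\psi(X_N(m)-Y(m))\rangle,\qquad\mathcal E_N=\int_0^1\langle(X_N-Y)\,\psi(X_N-Y)\rangle\,dm\ge0 .
$$

Since $s\psi(s)=\min(s^2,|s|)$, the convergence $\mathcal E_N\to0$ implies $\mu_N\Rightarrow\rho$. The function $w_N+Y$ is nondecreasing. By Helly's theorem, along a subsequence $w_N\to w$ pointwise, where $|w|\le1$ and $w$ has locally bounded variation.

Choose points

$$
0=m_0<m_1=\delta<m_2<\dots<m_{J-1}=1-\delta<m_J=1,
$$

with $m_1,\dots,m_{J-1}$ continuity points of $w$. Set $y_b=Y(m_b)$ for $1\le b<J$, and $y_0=y_1-1$, $y_J=y_{J-1}+1$.

Put the labels $\lfloor Nm_{b-1}\rfloor<i\le\lfloor Nm_b\rfloor$ in a stationary box gas in $[y_{b-1},y_b]$, with pressure $\Pi_b$. Together these boxes form an ordered process $z$, driven by the same noise as $x$. Let $\omega$ be the largest length of the inner boxes, those with $2\le b\le J-1$. Define

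$$
\mathcal S_N=\frac{2(\Pi_1+\Pi_J)}N+\sum_{b=2}^{J-1}\frac{\Pi_b}N\big(w(m_b)-w(m_{b-1})\big).
$$

**Proposition 2.** *Along this subsequence,*

$$
\limsup_{N\to\infty}\,(\mathcal E_N-\mathcal S_N)\le\int_0^1\big(2gH\rho(Y)-Y\big)\,w\,dm+o(1),\tag{18}
$$

*where $o(1)$ tends to zero when first $\omega\to0$ and then $\delta\to0$.*

*Proof.* Write $\psi_i=\psi(x_i-z_i)$. Apply (5) to $\sum_i\Psi(x_i-z_i)$, where $\Psi'=\psi$. The noise cancels, leaving

$$
\frac1N\sum_i\langle x_i\psi_i\rangle=\frac1N\sum_i\langle\nu_i\psi_i\rangle+\frac{g_N}N\sum_i\langle F_i(x)\psi_i\rangle.\tag{19}
$$

Let $Z_N(m)=z_{\lceil Nm\rceil}$. On $(\delta,1-\delta)$ we have $|Z_N-Y|\le\omega$, except on a set of measure $O(J/N)$ due to rounding. That set does not affect the limits below. We treat the three terms of (19) in turn.

**Trap.** For real numbers $X,Y,Z$,

$$
|X|\,|\psi(X-Z)-\psi(X-Y)|\le(1+|Y|+|Z|)\min(2,|Y-Z|),
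$$

because the left side vanishes when $|X|>1+\max(|Y|,|Z|)$. Apply this to $X_N,Y,Z_N$ and integrate. The inner blocks contribute $O(\omega)$. The two end blocks contribute $o(1)$, since $Y$ is monotone and integrable. So the left side of (19) equals $\mathcal E_N+\int_0^1Yw\,dm$, up to errors that vanish in the stated limits.

**Contact forces.** By (14), the end blocks contribute at most $2(\Pi_1+\Pi_J)/N$. On the inner blocks use (13) with $q=\lceil\theta N\rceil$ and $0<2\theta<\delta$. After division by $N$, the covariance errors add up to at most $v^2/(\theta N\gamma)\to0$. For large $N$,

$$
\langle\psi(x_{\lfloor Nm_b\rfloor+q}-y_b)\rangle\le w_N(m_b+2\theta)+Y(m_b+2\theta)-y_b .
$$

The right side tends to $w(m_b)$ as $N\to\infty$ and then $\theta\to0$. The left wall is treated in the same way. The ratios $\Pi_b/N$ are bounded, by (17). Hence the contact term of (19), minus $\mathcal S_N$, has nonpositive upper limit.

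**Logarithmic forces.** By symmetry,

$$
\frac1N\sum_iF_i\psi_i=\frac1{N^2}\sum_{i\ne j}\frac{\psi_j-\psi_i}{x_j-x_i}.
$$

For $i<j$ we have $\psi_j-\psi_i=\tau\,[(x_j-x_i)-(z_j-z_i)]$ for some $\tau\in[0,1]$. Since both configurations are ordered,

$$
\frac{\psi_j-\psi_i}{x_j-x_i}\le1,\qquad\text{and}\qquad\frac{\psi_j-\psi_i}{x_j-x_i}\le\frac{\psi_j-\psi_i}{z_j-z_i}\quad\text{if }z_j>z_i .
$$

These bounds need no control of small gaps in $x$.

Set $\eta=\sqrt\delta$ and assume $\omega<\eta/4$. Use the second bound for pairs $m,m'\in(\delta,1-\delta)$ with $|Y(m)-Y(m')|>\eta$. On these pairs, replacing $Z_N$ by $Y$ costs $O(\omega/\eta^2)$. Use the first bound for all other pairs, which have measure $O(\delta+\eta)$. It follows that

$$
\limsup_N\frac1N\sum_i\langle F_i\psi_i\rangle\le\iint_{|Y(m)-Y(m')|>\eta}\frac{w(m)-w(m')}{Y(m)-Y(m')}\,dm\,dm'+O\Big(\eta+\frac\delta\eta+\frac\omega{\eta^2}\Big).
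$$

The double integral equals $2\int_0^1w\,H_\eta\rho(Y)\,dm$, where $H_\eta$ is $H$ truncated at distance $\eta$. Since $\rho\in L^2$, we have $H_\eta\rho\to H\rho$ in $L^2(dx)$ [13], and hence in $L^1(\rho\,dx)$. Combining the three terms gives (18). ∎

**Corollary.** *Suppose that $\Pi/N\to P(u)$ for every macroscopic block, where $P$ is continuous on $[0,\infty)$ and $P(0)=0$. Suppose that $\rho$ is admissible, that $P(\rho)$ is $C^1$, and that*

$$
\big(P(\rho)\big)'=\rho\,(2gH\rho-x).\tag{20}
$$

*Then $\mu_N\Rightarrow\rho$.*

*Proof.* The density of an inner block equals $\rho$ at some point of its box. So, as $\omega\to0$,

$$
\lim_N\mathcal S_N\longrightarrow4P(\delta)+\int_\delta^{1-\delta}P(\rho(Y))\,dw .
$$

By (20), $\frac d{dm}P(\rho(Y))=2gH\rho(Y)-Y$. Integrate by parts and let $\delta\to0$. The boundary terms vanish, and the remaining integral cancels the one in (18). Every subsequence thus has a further subsequence along which $\mathcal E_N\to0$. ∎

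### C. Proof of Theorem 1

If $\Theta\to0$, then (17) gives $P\equiv0$. The semi-circle satisfies $2H\rho_{\rm sc}=x$ on its support, so the corollary applies.

Conversely, suppose that $\mu_N\to\rho_{\rm sc}$ weakly in probability, while $\Theta\ge\Theta_0>0$ along a subsequence. Divide lengths by $\sqrt{\Theta/\Theta_0}$. The new system has $\Theta=\Theta_0$. Along a further subsequence, $g_N\to g\in[0,1]$ and (17) holds with $A>0$. If $S$ is the quantile function of $\rho_{\rm sc}$, then $X_N(m)\to\sqrt g\,S(m)$ in probability for each $m\in(0,1)$.

Apply Proposition 2 to the dilated semi-circle $Y=sS$, where $s=\sqrt g+\epsilon$ and $0<\epsilon\le1/2$. Then $w=-\epsilon S$. Since $\int_0^1S^2=1$, the integral in (18) equals

$$
\epsilon\,(s-g/s)\le2\epsilon^2 .
$$

All inner terms of $\mathcal S_N$ are nonpositive. Blocks on which $|S|\le1$ have density at least $\sqrt3/(2\pi s)>1/6$, so they satisfy $\liminf\Pi_b/N\ge A/90$. The increments of $w$ over these blocks add up to $-2\epsilon$ as $\omega\to0$. The end terms are $O(\delta^{1/3})$, by (17). Since $\mathcal E_N\ge0$, inequality (18) gives

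$$
\frac{\epsilon A}{45}\le2\epsilon^2 .
$$

This is false for small $\epsilon$. ∎

### D. Proof of Theorem 2

(a) Here $R$ is of order $(N^2/\gamma)^{3/4}\to\infty$. Proposition 1 gives $P(u)=\kappa u^{1/3}$, and (20) becomes (2). Appendix B constructs a solution with the stated properties, and the corollary gives convergence to it. Any other solution in the stated class would be a limit of the same sequence, which proves uniqueness.

(b) After rescaling, $g_N\to0$ and $\kappa_N$ becomes $2^{-2/3}$. As in (a), $P(u)=2^{-2/3}u^{1/3}$. For the density in (3) we have $P(\rho)=\frac12(1+x^2)^{-1/2}$, whose derivative is $-x\rho$. This is (20) with $g=0$.

(c) After rescaling, $v^2=2\gamma$, $g_N\to c$ and $R\to0$. So (9) gives $P(u)=u$. The density (4) is smooth and positive, with Gaussian tails up to a power. Its Stieltjes transform $G(\zeta)=\int\rho(y)\,dy/(y-\zeta)$ satisfies $cG^2+\zeta G+G'=-1$ [7]. On the real axis, the imaginary part of this equation reads $\rho'=\rho\,(2cH\rho-x)$, which is (20). ∎

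## VI. Conclusion

For $1\ll\gamma\ll N^2$, tumbling extends the range $v^2\ll N$ proposed in [1] by a factor of order $\sqrt\gamma$, and by no more. The semi-circle is then lost through a deterministic swelling, while the harmonic displacements still tend to zero. At the threshold, the limiting density is governed by a cube-root pressure for $1\ll\gamma\ll N^2$, and by the effective temperature $v^2/(2\gamma)$ for $\gamma\gg N^2$.

Theorems 1 and 2 do not cover bounded $\gamma$. For $\gamma$ of order $N^2$ we have located the threshold but have not identified the profile. We also do not know the value of $c_*$, or the fluctuations around the new profiles.

## Appendix A. Coupling of the noises in (16)

Fix $T$, and take a grid of mesh $1/n$ in both $t$ and $m$. Doob's inequality in the label gives

$$
\Big\langle\sup_m|B_M(t,m)-B_M(t',m)|^2\Big\rangle\le4\big\langle(\sigma_1(t)-\sigma_1(t'))^2\big\rangle\le16|t-t'| .
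$$

For $M\ge n$, Doob's $L^4$ inequality shows that the oscillation of $B_M(t,\cdot)$ on one cell has fourth moment $O(n^{-2})$. The largest of the $n$ oscillations therefore has mean $O(n^{-1/4})$. So replacing $B_M$ by its grid values changes it by $O(n^{-1/4})$ in mean supremum norm over $m$, uniformly in $t$ and in $M\ge n$.

By the central limit theorem, the finite array of grid values converges in law as $M\to\infty$, with bounded second moments. The arrays for $M$ and $M'$ can thus be coupled so that their mean distance tends to zero. Extend this coupling to the full noise histories using their conditional laws. Letting $M,M'\to\infty$ and then $n\to\infty$ makes the integral in (16) vanish.

## Appendix B. Existence of the profile $\rho_\kappa$

**A truncated equation.** Let $\mathcal K\subset L^1(\mathbb R)$ be the closed convex set of probability densities with $\rho\le1$ and $\int|x|\rho\le\Lambda$. For $\rho\in\mathcal K$ put

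$$
V(x)=x^2-4\int\log|x-y|\,\rho(y)\,dy .
$$

Then

$$
x^2-4\log(1+|x|)-4\log(1+\Lambda)\le V(x)\le x^2+8.\tag{21}
$$

Define

$$
\mathcal T\rho=\left(\frac\kappa{\max(\kappa,\,V+C)}\right)^{3/2},
$$

where $C$ is the unique constant that gives total mass one.

We have $C>-9$, since otherwise $\mathcal T\rho=1$ on $[-1,1]$. By (21), $C$ is also bounded above uniformly on $\mathcal K$, and

$$
\mathcal T\rho(x)\le(2\kappa)^{3/2}|x|^{-3}\qquad\text{for }|x|\ge x_\Lambda=O(\sqrt{\log\Lambda}).
$$

So $\mathcal T$ maps $\mathcal K$ into itself when $\Lambda$ is large.

Since $V'=2x-4H\rho$ and $\|H\rho\|_2\le\pi$, the functions $V$ are locally Hölder continuous, uniformly on $\mathcal K$. Together with the tail bound, this makes $\mathcal T\mathcal K$ relatively compact in $L^1$. Convergence in $\mathcal K$ implies pointwise convergence of $V$, and then convergence of $C$ by its uniqueness. Hence $\mathcal T$ is continuous, and Schauder's theorem gives a fixed point $\rho$.

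This $\rho$ is a Lipschitz function of $V$, so it is locally Hölder. Therefore $H\rho$ is continuous and $V$ is $C^1$.

**The truncation is inactive.** Suppose that $\rho=1$ somewhere. Then $\rho(x_0)=1$ at a global minimum $x_0$ of $V$. Since $V'(x_0)=0$, the function $f(s)=1-\rho(x_0+s)\ge0$ is $o(|s|)$ as $s\to0$. Using $\int_{\mathbb R}\log|1-h^2/s^2|\,ds=0$, we get

$$
0\le V(x_0+h)+V(x_0-h)-2V(x_0)=2h^2+4\int\log\Big|1-\frac{h^2}{s^2}\Big|\,f(s)\,ds .
$$

In the last integral, the region $|s|<h$ contributes $o(h^2)$, and the region $h<|s|<1$ contributes a nonpositive amount. The region $|s|\ge1$ contributes at most

$$
-h^2\int_{|s|\ge1}\frac{1-\rho(x_0+s)}{s^2}\,ds\le-h^2 .
$$

This gives $0\le-2h^2+o(h^2)$, a contradiction.

Therefore $\rho=\kappa^{3/2}(V+C)^{-3/2}$ everywhere, and $\rho$ is positive and $C^1$. Differentiating $\kappa\rho^{1/3}=\kappa^{3/2}(V+C)^{-1/2}$ gives (2). The bounds (21) give $\rho(x)\sim\kappa^{3/2}|x|^{-3}$.
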